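\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\title{A Short Proof of Stability and Decomposition for Sample Quantiles along an Estimated Direction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the sample Value-at-Risk of a portfolio whose weights are estimated from the same returns. The main theorem of Lakshminarayan (2026) splits its error into three terms, $\hat q_\alpha(\hat w)-q_\alpha(w_0)=D_1+D_2+D_3$, and asserts that the error vanishes in probability and that the Bahadur remainder $D_3$ is $O_P(n^{-3/4}\log n)$.

We give a short, self-contained proof built on one random variable: the largest gap $\varepsilon_n$ between the square roots of the empirical and the true probability of a slab. One symmetrization gives $\varepsilon_n=O_P(\sqrt{\log n/n})$, and the definition of a quantile bounds the remainder by a multiple of $\varepsilon_n^{3/2}$ in all nearby directions at once. No theorem on empirical processes or quantiles is quoted. The oscillation bound and the uniform Bahadur representation assumed in the original theorem are not needed, and neither are moments or a rate for $\hat w$.
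\end{abstract}

\section{Notation}

\begin{itemize}
\item $R\in\mathbb R^p$: Return vector with law $P$. The loss under weights $w$ is $-w^\top R$
\item $P_n$: Empirical measure of the observations $R_1,\dots,R_n$
\item $F(w,t)$, $F_n(w,t)$: Probability of $\{r:-w^\top r\le t\}$ under $P$ and under $P_n$
\item $f_w$: Density of $-w^\top R$
\item $q_\alpha(w)=\inf\{t:F(w,t)\ge\alpha\}$: Population quantile at a fixed level $\alpha\in(0,1)$
\item $\hat q_\alpha(w)=\inf\{t:F_n(w,t)\ge\alpha\}$: Sample quantile
\item $w_0$, $\hat w$: Reference and estimated weights, with $\mathrm{VaR}_\alpha=q_0=q_\alpha(w_0)$ and $\widehat{\mathrm{VaR}}_\alpha=\hat q_\alpha(\hat w)$
\item $\rho_n(w)=\hat q_\alpha(w)-q_\alpha(w)-\{\alpha-F_n(w,q_\alpha(w))\}/f_w(q_\alpha(w))$: Bahadur remainder
\item $S=\{r:s<-w^\top r\le t\}$, with $w\in\mathbb R^p$ and $s,t\in\mathbb R$: Slab
\item $\varepsilon_n=\sup_S\bigl|\sqrt{P_n(S)}-\sqrt{P(S)}\bigr|\in[0,1]$: Square-root discrepancy over all slabs
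\end{itemize}

\section{Introduction}

The Value-at-Risk of a portfolio is a quantile of the loss $-w^\top R$. For fixed weights, \citet{bahadur1966} showed that the sample quantile is linear in the empirical distribution function up to a remainder of order $n^{-3/4}$, apart from logarithms, and \citet{kiefer1967} found the exact order. When the weights are fitted to the data, the losses $-\hat w^\top R_i$ are no longer independent, and these results do not apply directly.

\citet[Theorem~4]{laks2026} treats this case. That theorem assumes a Bahadur representation uniformly near $w_0$, together with an oscillation bound for $F_n-F$ at the population thresholds $q_\alpha(w)$. Its proof approximates the remainder by the increment of $F_n-F$ between $q_\alpha(\hat w)$ and the sample threshold $\hat q_\alpha(\hat w)$, and refers to Kiefer for the rate. The assumed oscillation bound does not cover this increment, and Kiefer's theorem concerns one fixed direction. Controlling the increment in a random direction is the substance of the theorem.

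Bounds that are uniform in the direction were obtained by \citet{ahidar2016}. The closest work is \citet{ahidar2026}, whose Theorem~2.1 requires only continuous projections and gives the simplest complete route to the result that we know of. It reduces the remainder to an oscillation modulus over slabs of small probability (Lemma~3.1 and Proposition~3.2 there). A first empirical-process estimate then fixes the scale of the slabs, and a second bounds the modulus at that scale (Propositions~3.4 and~3.5). These estimates draw on the Vapnik--Chervonenkis entropy bound and on concentration of measure. Both papers obtain a smaller logarithmic factor than we do. Our contribution is the proof, not the rate.

\section{Our Contribution}

We compare probabilities through their square roots, the classical variance-stabilizing transformation for counts \citep{bartlett1936}. This shortens both halves of the argument.

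In the deterministic half, the single number $\varepsilon_n$ controls slabs of every size. No scale has to be chosen and no oscillation modulus is introduced, so one probabilistic estimate replaces two.

In the probabilistic half, that estimate needs only a variance, the triangle inequality and random signs. Up to constants, its statement is the two-sided relative deviation inequality of Vapnik and Chervonenkis, from which square-root bounds can be deduced \citep[see][Appendix~C]{compton2026}. The proof of \citet{anthony1993} gives one side of that inequality, using a lower bound on the chance that a binomial variable exceeds its mean. \citet{portier2026} obtains both sides from Jensen's inequality, with a convexity lemma and three separate cases. We share with these proofs the second sample of \citet{vapnik1971} and the normalized random-sign sum, and with Portier the use of Jensen's inequality. On the square-root scale, however, inserting the second sample costs at most an additive $1$, for all sets and both sides at once. The binomial bound, the convexity lemma and the cases are then unnecessary.

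\section{Preliminaries and Assumptions}

The dimension $p$ is fixed. We use three assumptions.

\begin{itemize}
\item[(A1)] The vectors $R_1,R_2,\dots$ are i.i.d.\ with law $P$.
\item[(A2)] There are $c,K,\delta>0$ such that, for every $w$ in a neighborhood $W_0$ of $w_0$, the loss $-w^\top R$ has a density with
\[
f_w(t)\ge c,\qquad |f_w(t)-f_w(s)|\le K|t-s|\qquad\text{for all } s,t\in I:=[q_0-\delta,q_0+\delta].
\]
\item[(A3)] $\hat w\xrightarrow{p}w_0$. The estimator may depend on the sample in any way.
\end{itemize}

These follow from the hypotheses of \citet[Theorem~4]{laks2026}. Hypothesis~1 there is (A1). Hypothesis~3 makes $f_w(t)$ continuous and Lipschitz near $(w_0,q_0)$ and positive at that point, which gives (A2). Hypothesis~5 is $\sqrt n$-consistency, which gives (A3). We do not use hypothesis~2 (uniform convergence and the oscillation bound) or hypothesis~4 (regularity of $q_\alpha$ and the uniform Bahadur representation). Nor do we use that paper's standing assumptions of a Student law and a finite mean.

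\section{Main Result and Organization of the Paper}

By the preceding comparison, the following statement contains the main theorem of \citet{laks2026}.

\begin{theorem}[Stability statement]\label{thm:stability}
Under (A1)--(A3), the quantities
\[
D_1=q_\alpha(\hat w)-q_0,\qquad
D_2=\frac{\alpha-F_n(\hat w,q_\alpha(\hat w))}{f_{\hat w}(q_\alpha(\hat w))},\qquad
D_3=\rho_n(\hat w)
\]
are defined with probability tending to one, and $\hat q_\alpha(\hat w)-q_0=D_1+D_2+D_3$ whenever they are. Each tends to zero in probability, so $\widehat{\mathrm{VaR}}_\alpha-\mathrm{VaR}_\alpha\xrightarrow{p}0$. Moreover,
\[
D_3=O_P\bigl(n^{-3/4}(\log n)^{3/4}\bigr),\qquad\text{and in particular}\qquad D_3=O_P(n^{-3/4}\log n).
\]
\end{theorem}

Section~\ref{sec:slabs} bounds $\varepsilon_n$. Section~\ref{sec:quantile} relates sample and population quantiles through $\varepsilon_n$. Section~\ref{sec:main} gives a version of the theorem with explicit constants and completes the proof. Section~\ref{sec:discussion} discusses heavy tails and the role of each assumption. Measurability is checked in Appendix~\ref{app:meas}.

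\section{Half-Spaces, Slabs, and Uniform Convergence}\label{sec:slabs}

\subsection{Counting half-spaces}

The first lemma is classical, and \citet{cover1965} gives the exact count. For completeness we include the familiar support-vector argument.

\begin{lemma}[Subsets cut out by half-spaces]\label{lem:count}
The sets $\{r:-w^\top r\le t\}$ cut at most $(2k+1)^{p+1}$ different subsets out of any points $r_1,\dots,r_k\in\mathbb R^p$.
\end{lemma}

\begin{proof}
Put $z_i=(r_i,1)$ and let $T$ be the index set of such a subset. A large positive multiple of $(-w,-t)$ solves the system
\[
\theta^\top z_i\le0\quad(i\in T),\qquad \theta^\top z_i\ge1\quad(i\notin T).
\]
Let $\theta_T$ be its shortest solution. Consider the affine space obtained by turning the constraints that are tight at $\theta_T$ into equations and dropping the others. On this space $\theta_T$ is a local minimizer of $\|\theta\|^2$, hence the unique global one. The space is defined by at most $p+1$ of the $2k$ equations $\theta^\top z_i=0$, $\theta^\top z_i=1$. There are thus at most $(2k+1)^{p+1}$ possible vectors $\theta_T$, and $\theta_T$ determines $T$.
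\end{proof}

\subsection{Uniform convergence on the square-root scale}

\begin{lemma}[Square-root discrepancy]\label{lem:root}
Assume (A1) and put $M=(4n+1)^{2p+2}$. For every $x>0$,
\[
\mathbb P\bigl(\sqrt n\,\varepsilon_n>1+x\bigr)\le 2Me^{-x^2/2}.
\]
Consequently, $\varepsilon_n=O(\sqrt{\log n/n})$ almost surely.
\end{lemma}

\begin{proof}
Let $R_1',\dots,R_n'$ be an independent copy of the sample, and let $\mathbb E'$ denote expectation over it. For a slab $S$, let $N$ and $N'$ be the numbers of points of the two samples in $S$, and let $m=nP(S)$. Define $v=v(S)\in\mathbb R^n$ by
\[
v_i=\frac{\mathbf 1_S(R_i)-\mathbf 1_S(R_i')}{\sqrt{N+N'}},
\]
with the convention $0/0=0$ throughout. Then $\|v\|\le1$. A slab is a difference of two half-spaces, so by Lemma~\ref{lem:count} with $k=2n$, the set $V$ of all the vectors $v(S)$ has at most $M$ elements.

Since $N'$ has mean $m$ and variance at most $m$,
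\[
\mathbb E'\bigl|\sqrt{N'}-\sqrt m\bigr|\le\frac{\mathbb E'|N'-m|}{\sqrt m}\le1.
\qquad\text{Also}\qquad
\bigl|\sqrt N-\sqrt{N'}\bigr|=\frac{|N-N'|}{\sqrt N+\sqrt{N'}}\le\Bigl|\sum_i v_i\Bigr|.
\]
The triangle inequality gives $|\sqrt N-\sqrt m|\le1+\mathbb E'|\sum_iv_i|$ for every $S$, and hence
\[
\sqrt n\,\varepsilon_n-1\le\mathbb E'\max_{v\in V}\Bigl|\sum_iv_i\Bigr|.
\]
Exchanging $R_i$ with $R_i'$ preserves the joint law of the samples, and its only effect on each $v$ is to reverse the sign of $v_i$. We may therefore insert independent uniform signs $\sigma_i$ without changing the law of the maximum. Using Jensen's inequality, and then averaging over the signs with $\cosh u\le e^{u^2/2}$, we get
\[
\mathbb E\,e^{x(\sqrt n\,\varepsilon_n-1)}
\le\mathbb E\max_{v\in V}e^{x|\sum_i\sigma_iv_i|}
\le\mathbb E\sum_{v\in V}2\prod_i\cosh(xv_i)
\le2Me^{x^2/2}.
\]
Markov's inequality gives the tail bound. For the last claim, take $x^2=2\log(Mn^2)$ and apply the Borel--Cantelli lemma.
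\end{proof}

\section{Population and Empirical Quantiles: A Deterministic Bound}\label{sec:quantile}

Following Bahadur and Kiefer, we look at the slab between the population and the sample quantile. Like \citet[Lemma~3.1]{ahidar2026}, we measure it by its probability and allow for ties by approaching the sample quantile from the left.

\begin{lemma}[The slab between the two quantiles]\label{lem:quantile}
Take any sample and any $w$ for which $F(w,\cdot)$ is continuous, and put
\[
a=\alpha-F_n(w,q_\alpha(w)),\qquad b=F(w,\hat q_\alpha(w))-\alpha.
\]
Then $|a|\le2\varepsilon_n$ and $|b-a|\le4\varepsilon_n^{3/2}$. In particular, $|b|\le6\varepsilon_n$.
\end{lemma}

\begin{proof}
Suppress $w$, and write $q$ and $\hat q$ for the two quantiles. Continuity gives $F(q)=\alpha$. Factoring a difference of squares shows that $|P_n(S)-P(S)|\le2\varepsilon_n$ for every slab. Applying this to the slab with endpoints $s$ and $q$, and letting $s\to-\infty$, gives $|a|\le2\varepsilon_n$.

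Let $\phi(u)=\operatorname{sign}(u)\sqrt{|u|}$, a continuous increasing function. For every $t$, the definition of $\varepsilon_n$, applied to the slab between $q$ and $t$, gives
\[
\bigl|\phi\bigl(F_n(t)-F_n(q)\bigr)-\phi\bigl(F(t)-\alpha\bigr)\bigr|\le\varepsilon_n.
\]
At $t=\hat q$ we have $F_n(t)\ge\alpha$, so $\phi(a)\le\phi(b)+\varepsilon_n$. For $t<\hat q$ we have $F_n(t)<\alpha$, and letting $t\uparrow\hat q$ gives $\phi(a)\ge\phi(b)-\varepsilon_n$. Since $u=\phi(u)|\phi(u)|$ and $\varepsilon_n\le1$,
\[
|b-a|\le|\phi(b)-\phi(a)|\,\bigl(|\phi(a)|+|\phi(b)|\bigr)
\le\varepsilon_n\bigl(2\sqrt{2\varepsilon_n}+\varepsilon_n\bigr)\le4\varepsilon_n^{3/2}.\qedhere
\]
\end{proof}

\section{Main Stability Theorem}\label{sec:main}

It remains to convert probabilities into distances by means of the density.

\begin{theorem}[Uniform stability with explicit constants]\label{thm:main}
Assume (A2). Then $q_\alpha$ is continuous at $w_0$, and there is a nonrandom neighborhood $W\subseteq W_0$ of $w_0$ with $q_\alpha(W)\subseteq I$ such that, for every $w\in W$ and every sample with $\varepsilon_n\le c\delta/12$,
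\begin{equation}\label{eq:main}
|\hat q_\alpha(w)-q_\alpha(w)|\le\frac{6\varepsilon_n}{c},\qquad
|\rho_n(w)|\le\frac{4\varepsilon_n^{3/2}}{c}+\frac{36K\varepsilon_n^2}{c^3}.
\end{equation}
\end{theorem}

\begin{proof}
Fix $0<u\le\delta$. By (A2), $F(w_0,q_0-u)\le\alpha-cu$ and $F(w_0,q_0+u)\ge\alpha+cu$. Since $-w_0^\top R$ has no atoms, dominated convergence gives $F(w,t)\to F(w_0,t)$ as $w\to w_0$, for each $t$. Hence, for $w$ in some neighborhood $W_u\subseteq W_0$ of $w_0$,
\begin{equation}\label{eq:bracket}
F(w,q_0-u)<\alpha-cu/2,\qquad F(w,q_0+u)>\alpha+cu/2.
\end{equation}
Thus $|q_\alpha(w)-q_0|\le u$ on $W_u$, which proves continuity. Set $W=W_\delta$.

Let $w\in W$, and keep the notation $a,b,q,\hat q$ of Lemma~\ref{lem:quantile}. Since $|b|\le6\varepsilon_n\le c\delta/2$, \eqref{eq:bracket} places $\hat q$ in $I$, along with $q$. By the mean value theorem, $b=f_w(\xi)(\hat q-q)$ for some $\xi$ between $q$ and $\hat q$. This gives the first bound. The second follows from
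\[
c\,|\rho_n(w)|\le|f_w(q)(\hat q-q)-a|
\le|b-a|+|f_w(q)-f_w(\xi)|\,|\hat q-q|
\le4\varepsilon_n^{3/2}+K(6\varepsilon_n/c)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
By (A3) and Lemma~\ref{lem:root}, the event $\{\hat w\in W,\ \varepsilon_n\le c\delta/12\}$ has probability tending to one. On it $f_{\hat w}(q_\alpha(\hat w))\ge c$, so the three terms are defined. Their sum is $\hat q_\alpha(\hat w)-q_0$ by the definition of $\rho_n$. Continuity of $q_\alpha$ gives $D_1\xrightarrow{p}0$. Lemma~\ref{lem:quantile} and \eqref{eq:main} hold sample by sample for all $w\in W$, so on this event they hold at $w=\hat w$. They give $|D_2|\le2\varepsilon_n/c$ and $|D_3|\le(4/c+36K/c^3)\,\varepsilon_n^{3/2}$. Since $\varepsilon_n=O_P(\sqrt{\log n/n})$ by Lemma~\ref{lem:root}, the theorem follows.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{The multivariate $t$ model}

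Let $R\sim t_\nu(\mu,\Sigma)$, put $s_w=(w^\top\Sigma w)^{1/2}$, and suppose $s_{w_0}>0$. Writing $g_\nu$ and $T_\nu$ for the standard Student density and distribution function, we have for $w$ near $w_0$
\[
f_w(t)=\frac1{s_w}\,g_\nu\Bigl(\frac{t+w^\top\mu}{s_w}\Bigr),\qquad q_\alpha(w)=-w^\top\mu+s_wT_\nu^{-1}(\alpha).
\]
Since $g_\nu$ is positive with bounded derivative, (A2) holds for every $\nu>0$. This covers Cauchy returns, and also the case $\nu=2$ that \citet{laks2026} examines by simulation. The map $q_\alpha$ is differentiable at $w_0$. Here, as in any model with that property, a $\sqrt n$-consistent $\hat w$ gives $D_1=O_P(n^{-1/2})$.

\subsection{Where the assumptions enter}

The Lipschitz condition is used only for the second bound in \eqref{eq:main}. Consistency of $\widehat{\mathrm{VaR}}_\alpha$ follows from the first bound and the continuity of $q_\alpha$, so it needs only a density that is continuous and positive near $(w_0,q_0)$. This recovers the preliminary stability statement of \citet[Theorem~1]{laks2026}.

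Assumption (A3) serves only to place $\hat w$ near $w_0$. Without it, Lemma~\ref{lem:root} and \eqref{eq:main} still give $\sup_{w\in W}|\rho_n(w)|=O((\log n/n)^{3/4})$ almost surely on the fixed neighborhood $W$.

Independence is used only in Lemma~\ref{lem:root}. For serially dependent returns, any rate of convergence for $\varepsilon_n$ passes to the remainder through \eqref{eq:main}.

\appendix

\section{Measurability}\label{app:meas}

Given a slab with parameters $(w,s,t)$, choose rational $(w_j,s_j,t_j)$ with $\|w_j-w\|\le j^{-2}$ and with $s_j-s$ and $t_j-t$ in $[1/j,2/j]$. The indicators of these slabs converge at every point to the indicator of the given slab, so their $P$- and $P_n$-probabilities converge as well. Neither $\varepsilon_n$ nor the set $V$ in Lemma~\ref{lem:root} therefore changes if only rational slabs are allowed, and the suprema in that lemma are measurable.

\end{document}
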